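\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\hypersetup{colorlinks=true,linkcolor=blue,citecolor=blue}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{claim}{Claim}
\newcommand{\Fcal}{\mathcal F}
\newcommand{\Ucal}{\mathcal U}
\newcommand{\Xcal}{\mathcal X}
\newcommand{\Lcal}{\mathcal L}
\newcommand{\Oc}{\mathcal O}
\newcommand{\mm}{\mathfrak m}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\Rob}{\mathcal R^{\mathrm{ob}}_T}
\newcommand{\Rad}{\mathcal R^{\mathrm{ad}}_T}
\newcommand{\Robs}{\mathcal R^{\mathrm{ob},\star}_T}
\newcommand{\Rads}{\mathcal R^{\mathrm{ad},\star}_T}
\DeclareMathOperator{\ac}{ac}
\DeclareMathOperator{\Edge}{Edge}
\DeclareMathOperator{\Cell}{Cell}
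\DeclareMathOperator{\Bx}{Box}
\DeclareMathOperator{\Move}{Move}
\DeclareMathOperator{\KL}{KL}

\title{A Decidable Dichotomy for Adaptive Adversaries\\ under Semialgebraic Distributional Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Restricting the distributions from which an adversary may sample instances interpolates between stochastic and adversarial online classification. In general, every polynomial mistake rate occurs between these two ends. We show that the intermediate rates disappear for models that can be written with polynomials and comparisons. Let the function class be semialgebraic, as are ReLU networks and decision trees of a fixed size, and let each instance be a semialgebraic function of an adversarial control and fresh random noise. Against adaptive adversaries there are then only two possibilities. Either regret is linear even with realizable labels, or the rates of i.i.d.\ learning are attained: $O(\log T)$ mistakes and $O(\sqrt T)$ agnostic regret. We assume no smoothness, compactness or finite covers. A similar dichotomy holds for oblivious adversaries, although one model can fall on different sides of the two. Finally, we give an algorithm that decides from the description of a model which cases hold. The main step uses valued fields to turn an adaptive adversary with a vanishing success probability into one that can play indefinitely with a fixed success probability.
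\end{abstract}

\section{Introduction}

Online classification is easy when instances are i.i.d. A class of finite VC dimension can then be learned with $O(\log T)$ mistakes over $T$ rounds if the labels are realizable, and with $O(\sqrt T)$ regret otherwise. When instances are adversarial, even thresholds incur linear regret \cite{Lit88}. Distributionally-constrained adversaries \cite{RST11} describe what lies between. The learner competes with a class $\Fcal$, and each instance is sampled from a distribution that the adversary selects in a class $\Ucal$.

Blanchard and Kpotufe \cite{BK25} determined which pairs $(\Fcal,\Ucal)$ admit sublinear regret. For adaptive adversaries, the condition is that a recursively defined depth $k(\epsilon)$ of \emph{critical regions} be finite for every $\epsilon>0$. Two difficulties remain for anyone who wants to apply this to a given model. First, $k(\epsilon)$ can grow very quickly as $\epsilon\to0$, so that a learnable pair may be far harder than an i.i.d.\ problem. Second, the condition involves a recursion of unbounded length, with an optimization over measures at each step, and it is unclear how to check it.

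We remove both difficulties for \emph{semialgebraic} pairs. Here the classifiers $f_\theta(x)$ are defined by finitely many polynomial inequalities in $(\theta,x)$, and the instances are
\[
x_t=\Psi(z_t,\xi_t),
\]
where the adversary picks $z_t$, the noise $\xi_t$ is fresh, and $\Psi$ is semialgebraic. For example, $\Fcal$ may be a ReLU architecture and $\Psi$ a ReLU generator whose latent input is partly adversarial and partly Gaussian. The distributions in $\Ucal$ may have atoms, live on moving lower-dimensional sets, or concentrate at arbitrarily small scales. We prove that \emph{every such pair that is learnable against adaptive adversaries is learnable at the i.i.d.\ rates}, and that \emph{its learnability is decidable}.

The main obstacle is the interaction of adaptivity with noise. An adaptive adversary can wait to see where a random instance lands and then concentrate its next distribution around that point. It can defeat every learner in this way even when no fixed sequence of distributions is difficult (Section~\ref{sec:examples}). Bounds on trees of Littlestone type therefore do not control it, and we have to analyze a game whose states are random.

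Our results concern the dependence on $T$. The constants depend on the pair and are not explicit. The learners know $\Ucal$, and neither they nor the decision procedure are efficient.

\subsection{Formal Results Outline}

Write $\Rad$ and $\Rob$ for the minimax regret against adaptive and oblivious adversaries, and add a star for the realizable setting. A pair is \emph{nontrivial} if $\mu(f\ne f')>0$ for some $\mu\in\Ucal$ and $f,f'\in\Fcal$.

\begin{theorem}[Dichotomy]\label{thm:main}
Let $(\Fcal,\Ucal)$ be a nontrivial semialgebraic pair.
\begin{enumerate}
\item Either $\Rads=O(\log T)$ and $\Rad=\Theta(\sqrt T)$, or both are $\Theta(T)$.
\item Either $\Robs=O(\log^4T)$ and $\Rob=\Theta(\sqrt T)$, or both are $\Theta(T)$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Decidability]\label{thm:decide}
There is an algorithm that takes the description of a semialgebraic pair with rational coefficients and decides, for each type of adversary, whether the pair is learnable.
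\end{theorem}

\paragraph{Oblivious Adversaries.} We measure the depth of trees whose nodes are cubes of noise values of side $w$. If the depth is not $O(\log\frac1w)$, then the adversary can run arbitrarily long binary searches with cubes of one fixed size (Section~\ref{sec:ob}).

\paragraph{Adaptive Adversaries.} We isolate the additional power of adaptivity in an \emph{edge game}, in which the adversary tries to keep a decision boundary very close to each random instance. The central result is that this game either ends within a constant number of rounds or can be played indefinitely. It follows that $k(\epsilon)$ is either $O(\log\frac1\epsilon)$ or infinite for some $\epsilon$ (Section~\ref{sec:ad}).

\paragraph{Instantiations and Implications.} The favorable case includes pairs that are neither smoothed nor of finite Littlestone dimension. The algebraic assumption cannot be dropped: once the description of $\Ucal$ may use exponentials, every rate $T^\alpha$ with $0<\alpha<1$ occurs, already for thresholds (Section~\ref{sec:examples}).

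\subsection{Related Works}

\paragraph{Constrained and Smoothed Adversaries.} The closest work is \cite{BK25}, whose model and critical regions we use. Rates near the i.i.d.\ ones were known under quantitative assumptions on $\Ucal$, such as bounded density with respect to a base measure \cite{HRS24,BDGR22,BS22}. Blanchard, Shetty and Rakhlin \cite{BSR26} showed that $\Ucal$ makes \emph{all} VC classes learnable exactly when it is generalized smooth. We fix $\Fcal$, and derive the quantitative bounds from learnability itself.

\paragraph{Gaps Between Rates.} Without constraints, the agnostic regret of a nontrivial binary class is $\Theta(\sqrt T)$ or $\Theta(T)$ \cite{BPS09,ABD21}. In that case $k(\epsilon)$ is the Littlestone dimension for every $\epsilon$, so the question of its growth does not arise. Gaps are also known for universal learning curves \cite{BHM21}. To obtain $\sqrt T$ without logarithms, we adapt fractional covers \cite{ABD21,BDR21} and algorithmic chaining \cite{CL99}.

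\paragraph{Real Geometry and Model Theory.} Semialgebraic classes have finite VC dimension \cite{GJ95}. Extracting ladders from trees goes back to Shelah and Hodges \cite{Hod97}; see \cite{CT26} for real-valued versions. Bukh and Matou\v sek \cite{BM14} used rapidly growing sequences to decide Ramsey-type statements about semialgebraic predicates, and Lemma~\ref{lem:chains} is in that spirit. Our tools from valuation theory are due to Pas \cite{Pas89} and Baur \cite{Bau82}, and Claim~\ref{cl:diag} is a variant of a decomposition theorem of Kaplansky \cite{Kap52}.

\section{Formal Setup and Preliminaries}

\subsection{Distributionally-Constrained Online Learning}

\paragraph{Protocol and Regret.} We follow \cite{BK25}. In round $t\in[T]$, the adversary picks $\mu_t\in\Ucal$ and a labeling $f_t:\Xcal\to\{0,1\}$. The learner sees $x_t\sim\mu_t$, makes a possibly randomized prediction $\hat y_t$, and then sees $y_t=f_t(x_t)$. It does not see $\mu_t$. An \emph{adaptive} adversary may use the whole history, while an \emph{oblivious} one fixes its choices in advance. The respective regrets are
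\[
\E\Big[\sum_t\one[\hat y_t\ne y_t]-\inf_{f\in\Fcal}\sum_t\one[f(x_t)\ne y_t]\Big]
\quad\text{and}\quad
\E\sum_t\one[\hat y_t\ne y_t]-\inf_{f\in\Fcal}\E\sum_t\one[f(x_t)\ne y_t].
\]
An adversary is \emph{realizable} if some $f\in\Fcal$, fixed in advance in the oblivious case, agrees with all labels. Of the four minimax regrets, $\Robs$ is the smallest and $\Rad$ the largest. A pair is \emph{learnable} for a type of adversary if the agnostic minimax regret is $o(T)$.

\paragraph{Critical Regions.} Let $\Lcal_0(\epsilon)$ consist of the finite labeled datasets that are consistent with some $f\in\Fcal$. For $k\ge1$ set
\begin{align*}
B_k(D;\epsilon)&=\{x: D\cup\{(x,y)\}\in\Lcal_{k-1}(\epsilon)\text{ for both }y\in\{0,1\}\},\\
\Lcal_k(\epsilon)&=\{D:\textstyle\sup_{\mu\in\Ucal}\mu(B_k(D;\epsilon))\ge\epsilon\}.
\end{align*}
The sets $\Lcal_k(\epsilon)$ decrease with $k$. Let $k(\epsilon)=\sup\{k:\Lcal_k(\epsilon)\neq\emptyset\}$.\footnote{For semialgebraic pairs, these sets and the sets of trees in Appendix~\ref{app:obreal} are analytic. Our learners can therefore be taken universally measurable, using Jankov--von Neumann selection \cite{Kec95}.}

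\begin{theorem}[{\cite[Theorem 6]{BK25}}]\label{thm:BK}
For every $\epsilon\in(0,1]$, up to universal constants,
$\epsilon\min(\log k(\epsilon),T)\lesssim\Rads\lesssim\epsilon T+k(\epsilon)$.
\end{theorem}

\subsection{Semialgebraic Pairs}

A set is \emph{semialgebraic} if it is a finite Boolean combination of polynomial inequalities, and a map is semialgebraic if its graph is.

\begin{definition}\label{def:pair}
The pair $\Fcal=\{f_\theta:\theta\in\Theta\}$, $\Ucal=\{\mu_z:z\in Z\}$ is {\bf semialgebraic} if:
\begin{enumerate}
\item $\Xcal,\Theta,Z$ are nonempty semialgebraic sets and $(\theta,x)\mapsto f_\theta(x)$ is semialgebraic;
\item $\mu_z$ is the law of $\Psi(z,\xi)$ for $\xi\sim\nu$, where $\Psi:Z\times(0,1)^m\to\Xcal$ is semialgebraic and $\nu$ is a distribution on $(0,1)^m$ with bounded density and full support.
\end{enumerate}
We write $g(\theta,z,\xi)=f_\theta(\Psi(z,\xi))$.
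\end{definition}

Only the latent noise is required to have a density. Gaussian noise is covered, since the semialgebraic bijection $u\mapsto\frac12(1+u/\sqrt{1+u^2})$ maps it to a law with bounded positive density.

From now on we fix a semialgebraic pair, and constants may depend on it. A \emph{cube} is a closed axis-parallel cube, contained in $(0,1)^m$ unless stated otherwise. By full support, the infimum $\nu_c$ of the masses of the cubes of side $c$ is positive.

We use the following standard facts \cite{BPR06}. First-order formulas over the real field define semialgebraic sets, and a first-order statement with real parameters has the same truth value in every real closed field containing $\R$ (\emph{transfer}). In any real closed field, the semialgebraically connected components of a semialgebraic set are connected by semialgebraic paths, are defined over the real closure of its parameters, and are uniformly definable in families. We also need a consequence of \cite[Corollary 5.7]{YC04}, applied to the boundary of $S$.

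\begin{lemma}\label{lem:grid}
For each semialgebraic family of sets $S\subseteq\R^m$ there is a constant $C$ such that, when any cube of $\R^m$ is divided into $j^m$ equal subcubes, at most $Cj^{m-1}$ of them meet both $S$ and its complement. In particular, if $S\subseteq(0,1)^m$ contains no cube of side $c\le1$, its volume is at most $2Cc$.
\end{lemma}

The second assertion follows by dividing $[0,1]^m$ with $j=\lfloor1/c\rfloor$. By the first, we can fix an integer $J$ such that, for all $\theta,z$ and every cube, $g(\theta,z,\cdot)$ is constant on more than two thirds of its $J^m$ subcubes.

\section{The Dichotomy for Oblivious Adversaries}\label{sec:ob}

We compare a notion of depth, which yields upper bounds, with an obstruction to learning.

\begin{definition}
A {\bf probe} is a pair $(z,A)$, where $z\in Z$ and $A$ is a cube. A parameter $\theta$ is {\bf $y$-flat} at $(z,A)$ if $g(\theta,z,\cdot)=y$ at all corners of the $J^m$ subcubes of $A$.

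For $V\subseteq\Theta$, let $L_w(V)$ be the supremum of the depths of complete binary trees with probes of side $w$ at the inner nodes and elements of $V$ at the leaves, such that each leaf on side $y$ of a node is $y$-flat at that node. We set $L_w(\emptyset)=-1$.
\end{definition}

As for the Littlestone dimension, if $0\le L_w(V)<\infty$, then at each probe of side $w$ at most one label $y$ leaves $L_w$ unchanged when $V$ is restricted to its $y$-flat elements.

\begin{definition}
A {\bf $c$-ladder} is a sequence of parameters $\theta_t$ and probes $(z_t,A_t)$ of side at least $c$, together with a label $y$, such that $g(\theta_s,z_t,\cdot)$ equals $y$ on all of $A_t$ when $s>t$, and $1-y$ on all of $A_t$ when $s<t$.
\end{definition}

The favorable case is described by the condition
\begin{equation}\tag{A}\label{A}
L_w(\Theta)\le C\ln(2/w)\quad\text{for some $C$ and all }w\in(0,1).
\end{equation}

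\begin{theorem}\label{thm:ob}
If \eqref{A} holds, then $\Robs=O(\log^4T)$ and $\Rob=O(\sqrt T)$. Otherwise, for some $c>0$ there are $c$-ladders of every length, and $\Robs=\Omega(T)$.
\end{theorem}

The proof is in Appendix~\ref{app:ob}. The logarithm appears for the following reason. A tree of depth much larger than $\log\frac1w$ remains deep when its leaves are split into $\mathrm{poly}(1/w)$ groups. We can therefore fix any bounded list of quantities to a precision far finer than $w$. What is left of the tree depends only on orders of magnitude beyond every power of $w$, and this part survives when $w$ is replaced by a constant.

\section{The Dichotomy for Adaptive Adversaries}\label{sec:ad}

Condition \eqref{A} ignores labels that are not shared by nearby noise values. For a fixed $\theta$ such labels are rare. An adaptive adversary, however, can commit to $\theta$ gradually, so that they occur in a constant fraction of the rounds. For a shift $\Delta\in\R^m$, let
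\[
\Edge(z,\xi,\Delta,y)=\{\theta\in\Theta: g(\theta,z,\xi)=y,\ g(\theta,z,\xi+\Delta)=1-y\},
\]
with the convention that this set is empty unless $\xi$ and $\xi+\Delta$ lie in $(0,1)^m$.

\begin{definition}
A position of the {\bf edge game} with parameters $(c,w)$ is a set $W\subseteq\Theta$. In each round the adversary picks $z\in Z$, a label $y$, a shift with $\|\Delta\|_\infty\le w$, and a cube $A$ of side $c$. An opponent picks $\xi\in A$, and $W$ is replaced by $W\cap\Edge(z,\xi,\Delta,y)$. We let $\ell_{c,w}(W)$ be the supremum of the numbers of rounds for which the adversary can keep the position nonempty, and $\ell_{c,w}(\emptyset)=-1$.
\end{definition}

If $n$ is fixed and $W$ is cut out by a fixed number of edge constraints, then $\ell_{c,w}(W)\ge n$ is a semialgebraic condition on $c$, $w$ and the constraints. Consider the condition
\begin{equation}\tag{B}\label{B}
\text{there is an integer $n\ge2$ such that }\ \ell_{c,c^n}(\Theta)\le n\ \text{ for all }c\in(0,1/n].
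\end{equation}
The next statement is the core of the paper.

\begin{theorem}\label{thm:edge}
If \eqref{B} fails, then $\ell_{c,c/2}(\Theta)=\infty$ for some $c>0$.
\end{theorem}

The hypothesis provides long plays only as $c\to0$, while the conclusion provides them for one value of $c$. To exchange these quantifiers, we construct a family of positions, described by a single formula, from which the adversary can always move back into the family. The description must not grow with the number of rounds, even though the positions depend on all past noise. We first encode the nested positions of an infinite play by one triangular matrix and a sequence of scales. We then choose the matrix on an algebraic variety of the least possible dimension. Minimality forces all nearby matrices on this variety to admit the same moves, and these matrices form the family. The proof is in Appendix~\ref{app:edge}.

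\begin{theorem}\label{thm:ad}
If \eqref{A} and \eqref{B} hold, then $k(\epsilon)=O(\log\frac2\epsilon)$, $\Rads=O(\log T)$ and $\Rad=O(\sqrt T)$. Otherwise $\Rads=\Omega(T)$, and $k(\epsilon)=\infty$ for some $\epsilon>0$.
\end{theorem}

This is proved in Appendix~\ref{app:ad}. It remains to add the usual lower bound.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\mu(f\neq f')=p>0$. Play $\mu$ in every round, and label with $f$ or $f'$ according to fair coins tossed in advance. The learner's expected loss is at least $pT/2$. If $f$ is used $N$ times, the better of $f,f'$ has expected loss $p\min(N,T-N)$. Hence $\Rob\ge p\,\E|N-T/2|=\Omega(\sqrt T)$. Theorems~\ref{thm:ob} and~\ref{thm:ad} give the rest.
\end{proof}

\section{Instantiations of the Dichotomy}\label{sec:examples}

\paragraph{Beyond Smoothness and Littlestone Classes.} Let $\Fcal$ consist of the unit intervals of $\R$, and let $\mu_z$ be uniform on $[z,z+1]$ for $z\in\R$. The Littlestone dimension is infinite. The class $\Ucal$ is not generalized smooth, since it has infinitely many disjoint supports, and no finite subset of $\Fcal$ is a $\frac14$-cover for all $\mu_z$ at once. Still, the pair is learnable. The learner predicts $0$ until the first positive label, and then faces a smoothed problem in a bounded window. So Theorem~\ref{thm:main} cannot be proved by finding a base measure or a finite cover.

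\paragraph{Adaptivity Can Change the Side.} Let the instances be intervals $x\subset\R$, and let $f_\theta(x)=\one[\theta\in x]$. For $z=(a,r)\in\R\times(0,\frac12)$, let $\Psi(z,\xi)=[a+r\xi,\,a+r\xi+r^2]$.

Consider a $c$-ladder, with $y=1$ after reversing it if necessary. All $\theta_s$ with $s\ge2$ lie in one interval of length at most $1/4$. For $s<t<s'$, the function $g(\theta_{s'},z_t,\cdot)$ equals $1$ on an interval of length $c$, which forces $r_t\ge c$. Since $g(\theta_s,z_t,\cdot)$ vanishes there, $|\theta_s-\theta_{s'}|\ge cr_t\ge c^2$. So $c$-ladders have bounded length, and $\Rob=\Theta(\sqrt T)$.

In contrast, suppose that a position of the edge game contains an interval $[a,a+2r]$ with $r\le1/8$. After the move $z=(a,r)$, $y=1$, $\Delta=r$, $A=[\frac14,\frac12]$, it still contains an interval. Hence $\ell_{1/4,1/8}(\Theta)=\infty$, and $\Rads=\Theta(T)$ by Lemma~\ref{lem:edgelower}.

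\paragraph{Sharpness.} The bound $O(\log T)$ is attained by thresholds with i.i.d.\ uniform instances. The next result, proved in Appendix~\ref{app:cons}, shows that exponentially thin noise restores the intermediate rates.

\begin{proposition}\label{prop:exp}
Let $\Fcal=\{\one[\cdot\le\theta]:\theta\in[0,1]\}$ and $\beta>0$. Let $\Ucal$ consist of the mixtures $(1-p)\delta_0+p\,\mathrm{Unif}(I)$, where $p\in(0,1]$ and $I\subseteq[0,1]$ is an interval of length $\exp(-p^{-\beta})$. Then $\Robs$ and $\Rads$ are both $\Theta(T^{\beta/(1+\beta)})$.
\end{proposition}

\section{Conclusion}

For semialgebraic pairs, a distributional constraint that makes learning possible against adaptive adversaries also restores the i.i.d.\ rates, and an algorithm can tell whether it does. Adaptivity either makes the agnostic regret linear or changes it by at most a constant factor. We leave two questions.

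\medskip\noindent\textbf{Open question 1:} \textit{Does Theorem~\ref{thm:main} hold in every polynomially bounded o-minimal structure, and in particular for sigmoid networks with bounded weights and inputs?}

\medskip\noindent Our proof uses that the polynomials of bounded degree form a finite-dimensional space. By Proposition~\ref{prop:exp}, o-minimality alone is not enough.

\medskip\noindent\textbf{Open question 2:} \textit{How do the constant in $O(\log T)$ and the complexity of deciding learnability depend on the dimensions and degrees of the pair?}

\appendix

\section{Preliminaries on Valued Fields}

Let $K\supseteq\R$ be a real closed field and $\Oc$ a proper convex subring. Then $\Oc$ is a henselian valuation ring. We write $\mm$ for its maximal ideal and $v:K\to\Gamma\cup\{\infty\}$ for the valuation. The value group $\Gamma$ is divisible, and the residue field $\bar K=\Oc/\mm$ is real closed and contains $\R$. A \emph{unit} is an element of valuation $0$. An \emph{infinitesimal} is a positive element below all positive reals. An infinitesimal can be a unit.

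An \emph{angular component} is a homomorphism $\ac:K^\times\to\bar K^\times$ that agrees with the residue map on units, extended by $\ac0=0$. It preserves signs, because positive elements are squares. Two nonzero elements have the same $v$ and $\ac$ exactly when their ratio is in $1+\mm$. We call $(K,v,\ac)$ a \emph{model}. In the basic example below, the units are the quantities that are polynomially related to $c$.

\begin{lemma}\label{lem:model}
Let $c_n\to0$ be positive reals, and let $K$ be an ultrapower of $\R$ along a nonprincipal ultrafilter on $\mathbb N$. Let $c$ and $M$ be the classes of $(c_n)$ and $(c_n^{-n})$. Then $K$ can be made a model in which $c$ is an infinitesimal unit, $1/M\in\mm$, and $\ac(M^j)=1$ for every $j$ in the ultrapower of $\mathbb Z$.
\end{lemma}
\begin{proof}
Let $\Oc=\{x:|x|\le c^{-N}\text{ for some }N\in\mathbb N\}$. View the multiplicative group $K_{>0}$ as a $\mathbb Q$-vector space. The span of the elements $M^j$ meets the subspace of positive units trivially, so it extends to a complement $G$ of that subspace. Each $x\ne0$ is uniquely a product of an element of $G$ and a unit. Let $\ac x$ be the residue of this unit.
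\end{proof}

A \emph{formula} is a first-order formula about the field $K$, the field $\bar K$, the ordered group $\Gamma$, and the maps $v,\ac$. It may use the finitely many real coefficients that define our pair. Let $R_0$ be the countable field that they generate. The order of $K$ is definable through squares.

\begin{theorem}[Pas \cite{Pas89}]\label{thm:pas}
Let $\varphi(a,h,\gamma)$ be a formula with tuples of variables $a,h,\gamma$ in $K,\bar K,\Gamma\cup\{\infty\}$. There are a finite tuple $Q$ of polynomials over $R_0$, formulas $\psi_i$ of the residue field, and formulas $\chi_i$ of the value group, such that in every model
\[
\varphi(a,h,\gamma)\iff\bigvee_{i\le r}\psi_i(\ac Q(a),h)\wedge\chi_i(vQ(a),\gamma).
\]
\end{theorem}

In particular, a maximal immediate extension of a model, that is, a maximal valued extension with the same $\bar K$ and $\Gamma$, is an elementary extension. It is \emph{maximally complete}, meaning that it has no proper immediate extension.

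\begin{theorem}[{\cite{Bau82}, \cite[Proposition 12.1]{HHM08}}]\label{thm:baur}
If $K$ is maximally complete, every finite-dimensional $K$-subspace of a valued field extension of $K$ has a basis $(e_l)$ such that $v(\sum_la_le_l)=\min_lv(a_le_l)$ for all $a_l\in K$.
\end{theorem}

Both dichotomies end by replacing an infinitesimal unit with a constant. A \emph{chain at $c$} for a formula $\varphi(c,a,\gamma,\gamma')$ consists of a tuple $a$ in a model and an infinite sequence of tuples $\gamma_t$ in $\Gamma\cup\{\infty\}$ such that $\varphi(c,a,\gamma_s,\gamma_t)$ holds for all $s<t$.

\begin{lemma}\label{lem:spec}
A formula that has a chain at an infinitesimal unit $c$ has a chain at some rational $c_0>0$.
\end{lemma}
\begin{proof}
Let $a,(\gamma_t)$ be the chain. Write $\varphi$ as in Theorem~\ref{thm:pas}, let $\delta=vQ(c,a)$, and let $I=\{i:\psi_i(\ac Q(c,a))\text{ holds}\}$. Let $\Phi(c',\delta)$ state that for some $a'$ we have $vQ(c',a')=\delta$, and $\psi_i(\ac Q(c',a'))$ holds exactly for $i\in I$. Any such $a'$, with the same $(\gamma_t)$, is a chain at $c'$.

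Now apply Theorem~\ref{thm:pas} to $\Phi$. Its truth depends on $c'$ only through the valuations of finitely many nonzero real polynomials $P(c')$ and a real semialgebraic condition on their angular components. The residue $\bar c$ is infinitesimal in $\bar K$, so each $P(c)$ is a unit with $\ac P(c)=P(\bar c)$. A real semialgebraic condition that holds at $\bar c$ holds at all small rationals $c_0>0$, and for these $P(c_0)$ is also a unit, equal to its angular component. So $\Phi(c,\delta)$ implies $\Phi(c_0,\delta)$.
\end{proof}

\section{Proofs for Oblivious Adversaries}\label{app:ob}

Lemmas~\ref{lem:ladderlower}--\ref{lem:cert} prove the second half of Theorem~\ref{thm:ob}. Appendices~\ref{app:obreal} and~\ref{app:obagn} prove the first.

\subsection{Lower Bounds on the Oblivious Regret}

\begin{lemma}\label{lem:ladderlower}
If there are $c$-ladders of every length, then $\Robs\ge\nu_cT/10$.
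\end{lemma}
\begin{proof}
Binary search along a long ladder gives a tree of depth $2T$ such that each leaf on side $y$ of a node $(z,A)$ has label $y$ on all of $A$. Let the target be the leaf given by a uniform $U\in\{0,1\}^{2T}$. In round $t$, draw $i_t$ uniformly from $\{2t-1,2t\}$ and play the control $z$ of the node $U_{<i_t}$. This is a mixture of oblivious realizable adversaries.

Let $Y$ be the sequence of labels and $N=(i_t,\xi_t)_{t\le T}$, which is independent of $U$. With entropies in bits,
\[
\sum_t\sum_{i\in\{2t-1,2t\}}H(U_i\mid U_{<i},Y_{<t},N_{<t})\ge H(U\mid Y,N)\ge 2T-T.
\]
By Fano's inequality and concavity, the best guess of $U_{i_t}$ from $(i_t,U_{<i_t},Y_{<t},N_{<t})$ errs with probability at least $1/10$ on average over $t$. These variables and the independent noise $\xi_t$ determine all that the learner has seen. Given them, $\xi_t$ falls in the cube of the current node with probability at least $\nu_c$, and then $y_t=U_{i_t}$.
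\end{proof}

\subsection{From Deep Trees to Ladders of a Fixed Size}

Encode a probe by the tuple $\zeta$ formed by $z$, a corner and the side. Fix polynomials $P_1,\dots,P_r$ in $(\theta,\zeta)$, of degree at most $d$, whose signs determine whether $g(\theta,z,\cdot)$ is constantly $0$, constantly $1$, or neither on the cube. A $c$-ladder $(\theta_t,\zeta_t)$ in a model is \emph{settled} if $c$ is a positive unit and, for all $i,t$, the value $\ac P_i(\theta_s,\zeta_t)$ is the same for all $s>t$.

\begin{lemma}\label{lem:settled}
If \eqref{A} fails, some model has an infinite settled ladder.
\end{lemma}
\begin{proof}
An embedded subtree of a binary tree is a complete binary tree formed by some of its inner nodes and leaves, preserving the left and right descendant relations. We use two standard facts about a complete tree of depth $D$, both proved by induction on $D$.
\begin{itemize}
\item If the inner nodes have two colors, some embedded subtree of depth at least $D/2$ has inner nodes of one color \cite{Hod97}.
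\item A set of leaves that supports no embedded subtree of depth greater than $l$ has size at most $\sum_{i\le l}\binom Di$. For $l\le D/4$ this is at most $2^De^{-D/8}$. So if the leaves have $R$ colors and $D>8\ln R$, some embedded subtree of depth at least $D/4$ has leaves of one color.
\end{itemize}

Choose $w_n$ with $L_{w_n}(\Theta)\ge n^3\ln(2/w_n)$, and set $c_n=w_n/(Jn)$ and $M_n=c_n^{-n}$. For large $n$ we have a tree of depth at least $n\ln M_n$. Define the \emph{mantissa} of a real $x\neq0$ as the pair $(\operatorname{sign}x,\lfloor M_n(\ln|x|\bmod\ln M_n)\rfloor)$, and give $0$ its own mantissa. There are at most $M_n^3$ mantissas. For each $\theta$ and each probe, fix a label that $g(\theta,z,\cdot)$ takes constantly on more than a third of the subcubes, and call it the \emph{prevailing} label.

Repeat the following for $t=1,2,\dots$. Let $\theta_t$ be a leaf of the current tree. Pass to an embedded subtree on whose inner nodes $\theta_t$ has a single prevailing label, denoted by $1-y_t$. Let $(z_t,A_t)$ be its root, and pass to side $y_t$ of the root. Finally, color each leaf $\theta$ by the mantissas of all $P_i(\theta,\zeta)$, where $\zeta$ ranges over the probes formed by $z_t$ and a subcube of $A_t$, and pass to a subtree with leaves of one color. While the depth exceeds a constant times $\ln M_n$, an iteration divides it by at most $9$. So the number of iterations tends to infinity with $n$.

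We obtain an infinite sequence in the model of Lemma~\ref{lem:model}. Two nonzero elements with equal mantissas have a ratio in $M^j(1+\mm)$ for some nonstandard integer $j$, so they have the same angular component. Pass to a subsequence with $y_t=y$. For $s>t$, $\theta_s$ is $y$-flat at $(z_t,A_t)$, so it is constantly $y$ on more than two thirds of the subcubes. For $s<t$, it is constantly $1-y$ on more than a third of them. By Ramsey's theorem we may assume that these two sets of subcube indices do not depend on $(s,t)$. They intersect. Replacing each $A_t$ by its subcube with a common index gives a settled $c$-ladder.
\end{proof}

\paragraph{Ladder Certificates.} Fix a label $y$, and sign vectors $\sigma^+,\sigma^-$ for $(P_1,\dots,P_r)$ that force the constant labels $y$ and $1-y$ respectively. Fix also an integer $N$ and sets $I_i^\pm\subseteq[N]$, with $I_i^\pm=\emptyset$ whenever $\sigma_i^\pm=0$. Let the tuple $a$ encode polynomials $\alpha=(\alpha^\pm_{il}(\theta))$ and $\beta=(\beta^\pm_{il}(\zeta))$ of degree at most $d$, for $i\le r$ and $l\le N$. Let it also encode, as angular components, two tuples $h,h'$ in $\bar K$ with the same indices. Write $\gamma=(\gamma^\alpha,\gamma^\beta)$ and
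\[
B_i^\pm(h,h')=\sum_{l\in I_i^\pm}h^\pm_{il}\,h'^{\pm}_{il}.
\]
The corresponding \emph{ladder certificate} is the formula $\varphi(c,a,\gamma,\tilde\gamma)$ stating the following.
\begin{enumerate}[label=(\roman*)]
\item For each $i$ and both signs, $P_i=\sum_l\alpha^\pm_{il}\beta^\pm_{il}$, and $B_i^\pm(h,h')$ has sign $\sigma_i^\pm$.
\item There are $\theta\in\Theta$ and a probe $\zeta$ of side at least $c$ with $\ac\alpha(\theta)=h$, $v\alpha(\theta)=\gamma^\alpha$, $\ac\beta(\zeta)=h'$ and $v\beta(\zeta)=\gamma^\beta$.
\item $I_i^+$ is the set of $l$ at which $(\tilde\gamma^\alpha+\gamma^\beta)^+_{il}$ is finite and minimal, and $I_i^-$ is the same set for $(\gamma^\alpha+\tilde\gamma^\beta)^-_{il}$.
\end{enumerate}

\begin{lemma}\label{lem:cert}
(a) If a model has settled ladders of every finite length, some ladder certificate has a chain at a rational $c_0>0$. (b) If a ladder certificate has a chain at a rational $c_0>0$, there are real $c_0$-ladders of every length.
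\end{lemma}
\begin{proof}
For (b), let $\theta_t,\zeta_t$ witness (ii) for $\gamma_t$. For $s>t$, the nonzero terms of least valuation in $\sum_l\alpha^+_{il}(\theta_s)\beta^+_{il}(\zeta_t)$ are those in $I_i^+$. If there are any, their angular components sum to $B_i^+(h,h')\ne0$. In either case $P_i(\theta_s,\zeta_t)$ has sign $\sigma_i^+$. Likewise it has sign $\sigma_i^-$ for $s<t$. This is an infinite $c_0$-ladder in $K$, and we transfer its finite parts to $\R$.

For (a), pass to an $\aleph_1$-saturated elementary extension. It has an infinite settled $c$-ladder $(\theta_t,\zeta_t)$ with $c$ infinitesimal. Then pass to a maximal immediate extension $K$.

\emph{Removing cancellations.} Let $\theta_*$ be the class of $(\theta_s)$ in a nonprincipal ultrapower of $K$. Evaluate at $\theta_*$ the polynomials over $K$ of degree at most $d$, and apply Theorem~\ref{thm:baur} to the image. Lift the resulting basis and add a basis of the kernel. Let $P_i=\sum_l\alpha^+_{il}(\theta)\beta^+_{il}(\zeta)$ be the expansion in this basis. For each $t$, the equality
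\[
vP_i(\theta_s,\zeta_t)=\min_l v\big(\alpha^+_{il}(\theta_s)\beta^+_{il}(\zeta_t)\big)
\]
holds with $\theta_*$ in place of $\theta_s$, hence for all $s$ in a set of the ultrafilter. Along a subsequence it therefore holds for all $s>t$. Exchanging the roles of $\theta$ and $\zeta$ gives $\alpha^-,\beta^-$ with the same property for $s<t$.

Let $h_t=\ac\alpha(\theta_t)$, $h'_t=\ac\beta(\zeta_t)$ and $\gamma_t=(v\alpha(\theta_t),v\beta(\zeta_t))$. By Ramsey's theorem we may assume that the minimizing sets $I_i^\pm$, and the signs $\sigma_i^\pm$ of $P_i(\theta_s,\zeta_t)$, depend only on whether $s>t$ or $s<t$. Then (iii) holds, and
\begin{equation}\label{eq:bilinear}
\ac P_i(\theta_s,\zeta_t)=B_i^+(h_s,h'_t)\ \ (s>t),\qquad \ac P_i(\theta_s,\zeta_t)=B_i^-(h_s,h'_t)\ \ (s<t).
\end{equation}

\emph{Fixing the angular components.} By Theorem~\ref{thm:pas}, the set $\{(\ac\alpha(\theta),v\alpha(\theta)):\theta\in\Theta\}$ is a finite union of products of a set of residue tuples and a set of value tuples. The same holds for $\beta$ on the probes of side at least $c$. Pass to a subsequence that stays in one product of each union. Then (ii) holds for $\gamma_t$ with $h=h_s$ and $h'=h'_{s'}$, for all $s,s',t$.

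The affine spans of the tails of $(h_s)$ decrease, so after discarding finitely many terms and renumbering they are all equal. As the ladder is settled, \eqref{eq:bilinear} shows that the linear map $B_i^+(\cdot,h'_2)$ is constant on $\{h_s:s>2\}$. It therefore takes the same value at $h_1$. So $B_i^+(h_1,h'_2)$ has sign $\sigma_i^+$, while $B_i^-(h_1,h'_2)$ has sign $\sigma_i^-$ by \eqref{eq:bilinear}. With $h=h_1$ and $h'=h'_2$ we have a chain at $c$, and Lemma~\ref{lem:spec} applies.
\end{proof}

\subsection{Regret Bounds for the Realizable Setting}\label{app:obreal}

The following learner modifies the epoch algorithm of \cite[Appendix A.3]{BK25} by using unnormalized measures.

\begin{lemma}\label{lem:obreal}
Under \eqref{A}, a deterministic learner makes $O(\log^4n)$ expected mistakes in $n\ge2$ rounds against every oblivious realizable adversary.
\end{lemma}
\begin{proof}
Let $f^\star$ be the target. For an interval $I\subseteq[n]$, put $\mu_I=\sum_{t\in I}\mu_t$, and let $N_I(f)$ count the errors of $f$ on $I$. Since $\Fcal$ has finite VC dimension, the relative VC inequality for independent samples (see \cite[Appendix A.3]{BK25}) gives $\lambda=O(\log n)$, $\lambda\ge3$, such that with probability at least $1-1/n$,
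\begin{equation}\label{eq:vc}
\tfrac12N_I(f)-\lambda\le\mu_I(f\ne f^\star)\le2N_I(f)+\lambda\qquad\text{for all }I\text{ and }f\in\Fcal.
\end{equation}
Consider complete binary trees with functions at the leaves, in which each inner node carries a center $f_0\in\Fcal$ and a sum $\bar\mu$ of at most $n$ members of $\Ucal$. We require $\bar\mu(f\neq f_0)\le\lambda$ for the leaves to the left of the node, and $\bar\mu(f\ne f_0)\ge2\lambda$ for those to the right. The \emph{rank} of a subclass is the largest depth of such a tree with leaves in it.

\emph{The rank of $\Fcal$ is $O(\log^2n)$.} By Lemma~\ref{lem:grid}, there is a grid of side $w=\Omega(1/n)$ such that, for all $\theta,z$, the grid cubes that touch the boundary of $[0,1]^m$ or on which $g(\theta,z,\cdot)$ is not constant have total mass at most $1/n$. Take a tree of depth $r$ and walk from the root to a leaf $f_\theta$. At each node, go through the probes formed by a summand $\mu_z$ of $\bar\mu$ and an interior grid cube. Maintain a set $V\ni\theta$, initially $\Theta$. At each probe, guess the label whose flat part of $V$ has the larger $L_w$. If $\theta$ is flat with the other label, correct the guess and restrict $V$ to that flat part.

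There are at most $L_w(\Theta)$ corrections. The corrected guesses at a node determine $\bar\mu(f_\theta\ne f_0)$ up to an error of $1$, and hence the next direction. So the positions of the corrections determine the leaf, and $2^r\le(rnw^{-m}+1)^{L_w(\Theta)}$. By \eqref{A}, $r=O(\log^2n)$.

\emph{The learner.} At the start of an epoch, take a deepest tree for the current version space. Run weighted majority \cite{LW94} on its leaves until each of them has erred at least $6\lambda$ times in the epoch. If $\Fcal$ has rank $r$, this costs $O(r+\lambda)$ mistakes.

Suppose that \eqref{eq:vc} holds and an epoch $I$ is completed. The leaves satisfy $\mu_I(f\ne f^\star)\ge2\lambda$, and the members of the new version space satisfy $\mu_I(f\ne f^\star)\le\lambda$. If the rank had not dropped, we could join the new and old trees under the root $(f^\star,\mu_I)$ and obtain a deeper tree for the old version space. So there are at most $r+1$ epochs, and $O((r+1)(r+\lambda))=O(\log^4n)$ mistakes. The failure of \eqref{eq:vc} adds at most $1$ in expectation.
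\end{proof}

\subsection{Regret Bounds for the Agnostic Setting}\label{app:obagn}

The next lemma serves for both types of adversaries. An \emph{expert} $e$ predicts $e_t\in\{0,1\}$ as a function of $x_1,\dots,x_t$. The \emph{comparator} $f^\star$ is a best function in hindsight in the adaptive case, and a fixed function within $1$ of the infimum in the oblivious case.

\begin{lemma}\label{lem:chaining}
Let $H(\delta)=C\ln^5(4/\delta)$ with $C\ge1$ independent of $T$. Suppose that for each $\delta=2^{-j}\in[1/T,1/2]$ there is a distribution $\pi_\delta$ on finitely many experts with the following property. For every adversary there is a distribution $\hat\pi_\delta$, which may depend on the entire play, such that
\[
\E\,\KL(\hat\pi_\delta\|\pi_\delta)\le H(\delta),\qquad
\E\,\E_{e\sim\hat\pi_\delta}\sum_t|e_t-f^\star(x_t)|\le H(\delta)\,\delta T.
\]
Then the minimax regret is $O(\sqrt T)$.
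\end{lemma}
\begin{proof}
Let $\delta_j=2^{-j}$ for $0\le j\le j_*=\lfloor\log_2T\rfloor$. For $\delta_0=1$, the hypothesis holds with the single expert that predicts $0$. For $j\ge1$, let $\eta_j=\frac12(\delta_jT)^{-1/2}$. As in the Prod algorithm \cite{CMS07}, give the pair $(e,e')$ the weight
\[
\pi_{\delta_j}(e)\,\pi_{\delta_{j-1}}(e')\prod_{s<t}\big(1-\eta_j\sigma_s(e_s-e'_s)\big),
\]
and let $q_{t,j}$ be the weighted mean of $e_t-e'_t$. Here $q_t=\sum_jq_{t,j}$ and $\sigma_t=\operatorname{sign}(q_t-y_t)$. The learner predicts $1$ with probability $q_t$ clipped to $[0,1]$. Its conditional expected loss is at most
\[
|q_t-y_t|\le|f^\star(x_t)-y_t|+\sigma_t(q_t-f^\star(x_t)).
\]

The final total weight at level $j$ is $\prod_t(1-\eta_j\sigma_tq_{t,j})\le\exp(-\eta_j\sum_t\sigma_tq_{t,j})$. We bound it from below by changing measure to $\hat\pi_{\delta_j}\otimes\hat\pi_{\delta_{j-1}}$ and using $\ln(1-x)\ge-x-x^2$ for $|x|\le\frac12$. Writing $\hat\E$ for the mean under this measure and $\KL_j$ for its divergence from the initial weights, we get
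\[
\sum_t\sigma_tq_{t,j}\le\hat\E\sum_t\sigma_t(e_t-e'_t)+\eta_j\,\hat\E\sum_t|e_t-e'_t|+\KL_j/\eta_j .
\]
The last two terms have expectation $O(H(\delta_j)\sqrt{\delta_jT})$. Summed over $j$, the first terms telescope to $\E_{e\sim\hat\pi_{\delta_{j_*}}}\sum_t\sigma_te_t$. The regret is therefore at most $1+H(\delta_{j_*})\delta_{j_*}T+O(\sum_jH(\delta_j)\sqrt{\delta_jT})=O(\sqrt T)$.
\end{proof}

We check the hypothesis for oblivious adversaries under \eqref{A}. Split $[T]$ into $n=1/\delta$ consecutive nonempty blocks of length at most $2\delta T$. An expert is given by one time in each block and a set $S\subseteq[n]$. It runs the learner of Lemma~\ref{lem:obreal} on the $n$ selected instances, feeding it its own predictions as labels, flipped at the steps in $S$. During block $b$ it uses the prediction rule that this learner holds after $b-1$ steps, or the rule $0$ if the labels so far are not realizable.

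Under $\pi_\delta$ the times are independent and uniform, and $S$ has probability $n^{-|S|}(1+1/n)^{-n}$. Under $\hat\pi_\delta$ the times have the same law, and $S$ is the set of mistakes of the learner on the labels of $f^\star$. Then $\E|S|=O(\log^4n)$, and the expected divergence is at most $1+\E|S|\ln n$. The rule used in a block does not depend on the time selected in that block, so the expected distance to $f^\star$ is at most $2\delta T\,\E|S|$. Hence $\Rob=O(\sqrt T)$.

\section{Proofs for Adaptive Adversaries}\label{app:ad}

\subsection{Lower Bounds on the Adaptive Regret}

\begin{lemma}\label{lem:edgelower}
If $\ell_{c,c/2}(\Theta)=\infty$, then $k(\nu_{c/2})=\infty$ and $\Rads=\Omega(T)$.
\end{lemma}
\begin{proof}
Let $\epsilon=\nu_{c/2}$. We show by induction on $j$ that $D\in\Lcal_j(\epsilon)$ whenever all members of some $W$ with $\ell_{c,c/2}(W)\ge j$ are consistent with $D$. This is clear for $j=0$. For $j\ge1$, let $(z,y,\Delta,A)$ be a first move that secures $j$ rounds. Let $\xi\in A\cap(A+\Delta)$ and $x=\Psi(z,\xi)$. The sets $W\cap\Edge(z,\xi,\Delta,y)$ and $W\cap\Edge(z,\xi-\Delta,\Delta,y)$ both have value at least $j-1$, and they give $x$ the labels $y$ and $1-y$ respectively. So $x\in B_j(D;\epsilon)$. Since $A\cap(A+\Delta)$ contains a cube of side $c/2$, we get $D\in\Lcal_j(\epsilon)$. Theorem~\ref{thm:BK} gives the regret bound.
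\end{proof}

\subsection{Proof of Theorem~\ref{thm:edge}}\label{app:edge}

Suppose that \eqref{B} fails, and choose $c_n\le1/n$ with $\ell_{c_n,c_n^n}(\Theta)>n$. Let $K$ be an $\aleph_1$-saturated elementary extension of the model of Lemma~\ref{lem:model}. It contains a positive unit $c_*$ and an element $w_*\in\mm$ such that the adversary can last any finite number of rounds of the edge game over $K$ with parameters $(c_*,w_*)$. By saturation, every countable set of positive units has a positive unit below it.

All subfields $E\subseteq K$ below are countable, and $E^{\rm rc}$ denotes the real closure of $E$ in $K$. The following notion replaces probabilistic independence. A finite tuple $\lambda$ of nonzero elements is \emph{free over $E$} if
\[
v\Big(\sum_Ie_I\lambda^I\Big)=\min_Iv(e_I\lambda^I)\qquad\text{for every polynomial }\sum_Ie_IX^I\text{ over }E.
\]
A free tuple is algebraically independent over $E$.

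\begin{lemma}\label{lem:free}
\begin{enumerate}[label=(\alph*)]
\item $(\lambda,\lambda')$ is free over $E$ if and only if $\lambda$ is free over $E$ and $\lambda'$ is free over $E(\lambda)$. In particular, if $\xi$ is free over $E$ and $\lambda$ is free over a field containing $E(\xi)$, then $\xi$ is free over $E(\lambda)$.
\item If a tuple $\xi$ of units is free over $E$, it is free over $E^{\rm rc}$, and every semialgebraic set defined over $E^{\rm rc}$ that contains $\xi$ contains a cube whose side is a unit.
\item If $\lambda_0\ne0$, every interval in $\Oc$ whose length is a unit contains a unit $\eta$ such that $\eta\lambda_0$ is free over $E$.
\item If $E$ is real closed and $\lambda\ne0$ is not free over $E$, then $\lambda\in E\cdot(1+\mm)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), expand a polynomial in powers of $\lambda'$ with coefficients in $E[\lambda]$, clearing denominators as needed. The second assertion follows by symmetry.

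A tuple of units is free exactly when its residues are algebraically independent over the residue field of $E$. This property persists under algebraic extensions of $E$. If $P$ is a polynomial over $E^{\rm rc}$ whose largest coefficient has absolute value $1$, then $P(\xi)$ is a unit, and $P$ has a Lipschitz constant in $\Oc$ on $\xi+[-1,1]^m$. So $P$ has constant sign on a cube around $\xi$ whose side is a small unit. This proves (b).

For (c), use saturation to choose $\eta$ with residue transcendental over the residue field of $E(\lambda_0)$.

For (d), the group $v(E^\times)$ is divisible. If $v\lambda$ were outside it, the nonzero terms $e_j\lambda^j$ would have distinct valuations and $\lambda$ would be free. So $\lambda=eu$ with $e\in E$ and $u$ a unit that is not free. The residue of $u$ is algebraic over the residue field of $E$, which is real closed, and so belongs to it.
\end{proof}

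\paragraph{Step 1: A Generic Play.} Call a position \emph{good} if the adversary can last any finite number of rounds from it. By saturation, each good position cut out by finitely many constraints has a move after which every reply leads to a good position. Make such moves $(z_t,y_t,\Delta_t,A_t)$ for $t=1,2,\dots$. Let $E_t$ be the real closure of the field generated over $R_0$ by $(z_s,\Delta_s)_{s\le t}$ and $(\xi_s)_{s<t}$. By Lemma~\ref{lem:free}(a,c), the opponent can reply with a tuple of units $\xi_t\in A_t$ such that
\begin{equation}\label{eq:generic}
\xi_t\text{ is free over }E_t.
\end{equation}
Write $\Edge_t=\Edge(z_t,\xi_t,\Delta_t,y_t)$ and $E=\bigcup_tE_t$. By saturation there is $\theta_*\in\bigcap_t\Edge_t$. The shifts are nonzero, so $E\cap\mm\ne\{0\}$.

Choose a longest tuple $a_0$ in $E(\theta_*)^{\rm rc}$ that is free over $E$. Its length is at most that of $\theta_*$. Replace each $E_t$ by $E_t(a_0)^{\rm rc}$, and $E$ by the new union. By Lemma~\ref{lem:free}(a,b), \eqref{eq:generic} still holds. By maximality and Lemma~\ref{lem:free}(a,d), we now also have
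\begin{equation}\label{eq:immediate}
E(\theta_*)\subseteq E\cdot(1+\mm).
\end{equation}

\paragraph{Step 2: Encoding the Play by One Matrix.} The edge constraints are defined by signs of polynomials of degree at most some $d$ in $\theta$. Let $\mathcal P$ be the space of polynomials in $\theta$ over $E$ of degree at most $d$, with monomial basis $p_1,\dots,p_N$. Define
\[
\mathcal M=\{\psi\in\mathcal P:\psi(\theta_*)\in\Oc\},\qquad
\Theta_0=\{\theta\in\Theta:\psi(\theta)=0\text{ for all }\psi\in\mathcal P\text{ with }\psi(\theta_*)=0\}.
\]
The set $\Theta_0$ is defined by finitely many parameters from $E$. For a set $\Lambda$ of polynomials over $K$, let $\Cell(\Lambda)=\{\theta\in\Theta_0:\psi(\theta)\in\Oc\text{ for all }\psi\in\Lambda\}$.

\emph{Each $\Edge_t$ contains the cell of a finite subset of $\mathcal M$.} Indeed, let $\alpha\in\mathcal P$ be one of its defining polynomials. If $\alpha(\theta_*)=0$, then $\alpha$ vanishes on $\Theta_0$. Otherwise \eqref{eq:immediate} gives $\lambda\in E$ with $\alpha(\theta_*)/\lambda-1\in\mm$, and then a nonzero $\tau\in E\cap\mm$ with $\psi=(\alpha/\lambda-1)/\tau\in\mathcal M$. Wherever $\psi(\theta)\in\Oc$, the value $\alpha(\theta)$ has the sign of $\alpha(\theta_*)$.

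Below, $b$ always denotes a lower triangular $N\times N$ matrix over $K$ with ones on the diagonal. Its rows define polynomials $\phi^b_l=\sum_{i\le l}b_{li}p_i$. For $\gamma\in\Gamma^N$ let
\[
\Lambda(b,\gamma)=\Big\{\sum_la_l\phi^b_l: va_l\ge\gamma_l\text{ for all }l\Big\},\qquad\Cell(b,\gamma)=\Cell(\Lambda(b,\gamma)).
\]
A \emph{triangular basis} of this $\Oc$-module is a basis whose $l$-th element lies in the span of $p_1,\dots,p_l$. The coefficient of $p_l$ in that element then has valuation $\gamma_l$. Inequalities between tuples are meant coordinatewise.

\begin{claim}\label{cl:diag}
There are $b$ and $\gamma_1\ge\gamma_2\ge\cdots$ in $\Gamma^N$ such that each $\Lambda_n=\Lambda(b,\gamma_n)$ has a triangular basis in $\mathcal M$, and $\mathcal M\subseteq\bigcup_n\Lambda_n$.
\end{claim}
\begin{proof}
Let $\mathcal M_l$ be the part of $\mathcal M$ in the span of $p_1,\dots,p_l$, and let $\widehat{\mathcal M}_l$ be its $\Oc$-span. We construct the rows $\phi_l$ by induction, so that every finite subset of $\widehat{\mathcal M}_l$ lies in a module $\bigoplus_{i\le l}\Oc\lambda_i\phi_i$ that has a triangular basis in $\mathcal M_l$. As $\mathcal M$ is countable, the case $l=N$ proves the claim. The case $l=0$ is trivial.

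By induction, $\widehat{\mathcal M}_{l-1}=\bigoplus_{i<l}I_i\phi_i$ for some $\Oc$-submodules $I_i$ of $K$. By \eqref{eq:immediate}, a nonzero multiple of $p_l$ is in $\mathcal M$. Choose $\psi_1,\psi_2,\ldots\in\mathcal M_l$ whose coefficients $\kappa_j$ of $p_l$ are nonzero, with $v\kappa_j$ nonincreasing, such that each $\psi\in\mathcal M_l$ has a coefficient $\kappa$ of $p_l$ with $v\kappa\ge v\kappa_j$ for large $j$. For such $j$,
\begin{equation}\label{eq:reduce}
\psi-(\kappa/\kappa_j)\psi_j\in\mathcal M_{l-1}.
\end{equation}
It follows that the sets $\kappa_j^{-1}(\psi_j+\widehat{\mathcal M}_{l-1})$ decrease with $j$.

These sets have a common point. After subtracting $p_l$, each is a product of cosets of $\Oc$-submodules of $K$, in the coordinates $(\phi_i)_{i<l}$. If $C'\subsetneq C$ are two such cosets, pick $u\in C'$ and $u'\in C\setminus C'$. The closed interval with center $u$ and radius $|u-u'|$ lies between $C'$ and $C$. So in each coordinate the cosets either stabilize or are interleaved with nested closed intervals, and saturation applies.

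Let $\phi_l$ be a common point. It suffices to treat a finite subset of $\mathcal M_l$. Take $j$ large. By induction, choose a module $\Lambda'$ that contains $\kappa_j\phi_l-\psi_j$ and the differences \eqref{eq:reduce} for this subset. Then $\Lambda'+\Oc\psi_j=\Lambda'\oplus\Oc\kappa_j\phi_l$ is as required.
\end{proof}

Thus $\theta_*\in\Cell(\Lambda_n)$ for all $n$, and each $\Edge_t$ contains $\Cell(\Lambda_n)$ for all large $n$.

\paragraph{Step 3: A Matrix of Least Dimension.} For $\rho=(\rho_{li})_{i<l}$ in $\Gamma$, write $b'\sim_\rho b''$ if $v((b'b''^{-1})_{li})\ge\rho_{li}$ for all $i<l$. The inclusion $\Lambda(b',\gamma)\subseteq\Lambda(b'',\gamma)$ is equivalent to this relation with $\rho_{li}=\gamma_i-\gamma_l$. It implies equality, because the change of basis has determinant $1$. So if $\rho_{n,li}=\max_{j\le n}(\gamma_{j,i}-\gamma_{j,l})$, then
\[
b'\sim_{\rho_n}b''\iff\Lambda(b',\gamma_j)=\Lambda(b'',\gamma_j)\ \text{ for all }j\le n.
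\]
These are successively finer equivalence relations. Let $H_n$ be the class of $b$. Every matrix of $\bigcap_nH_n$ satisfies Claim~\ref{cl:diag} with the same modules $\Lambda_n$.

Among all finite tuples $a$ that are free over $E$ and all $b\in\bigcap_nH_n$, choose $(a,b)$ so as to minimize the transcendence degree $e$ of $E(a,b)$ over $E(a)$. Let $V$ be the common zero set of the polynomials over $E(a)$ that vanish at $b$. Finitely many of them define $V$, and every point of $V$ has transcendence degree at most $e$ over $E(a)$.

Write $b'\approx_\rho b''$ if a semialgebraic path joins $b''$ to $b'$ inside $\{\tilde b\in V:\tilde b\sim_\rho b''\}$. This is expressed by a formula. Indeed, continuous semialgebraic functions attain their maximum on a path. So the relation says that, for some positive $u_{li}$ with $vu_{li}\ge\rho_{li}$, the matrices $b'$ and $b''$ lie in the same component of $\{\tilde b\in V:|(\tilde bb''^{-1})_{li}|\le u_{li}\text{ for }i<l\}$.

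\begin{claim}\label{cl:rigid}
Let $c$ be free over $E(a,b)$, and let $Q$ be a polynomial in the matrix entries with coefficients in $E(a)[c]$. For all large $n$, every $b'\approx_{\rho_n}b$ satisfies $Q(b')\in Q(b)(1+\mm)$.
\end{claim}
\begin{proof}
If $Q(b)=0$, the coefficient of each power of $c$ in $Q$ vanishes at $b$, so $Q$ vanishes on $V$.

Suppose that $Q(b)\ne0$ and the claim fails. Then for every $n$ there is a path in $V\cap H_n$ along which $Q/Q(b)$ starts at $1$ and leaves $1+\mm$. By the intermediate value theorem, the image of $V\cap H_n$ under $Q/Q(b)$ contains $[1,1+\delta_n]$ or $[1-\delta_n,1]$ for some positive unit $\delta_n$. These images decrease with $n$, so one side works for all $n$. Taking a positive unit below all $\delta_n$, we find an interval in $\Oc$, whose length is a unit, that lies in all the images.

By Lemma~\ref{lem:free}(c), this interval contains $\eta$ such that $\lambda=\eta Q(b)$ is free over $E(a,b,c)$. By saturation there is $\tilde b\in V\cap\bigcap_nH_n$ with $Q(\tilde b)=\lambda$. The tuple $(a,c,\lambda)$ is free over $E$. The field $E(a,c,\tilde b)$ has transcendence degree at most $e$ over $E(a,c)$, and it contains the transcendental element $\lambda$. So its degree over $E(a,c,\lambda)$ is at most $e-1$. This contradicts the choice of $(a,b)$.
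\end{proof}

\paragraph{Step 4: Resampling the Noise.} Let $a^*$ be a tuple in $E(a)$ listing the coefficients of the equations of $V$ and $\Theta_0$. Let $\Move(c,b';\rho,\gamma)$ be the following formula, whose only other parameter is $a^*$.
\begin{quote}
There are $z\in Z$, a label $y$, a shift $\Delta\in\mm^m$ and a cube $A$ of side $c$ such that, for every $\xi\in A$, some $b''\approx_\rho b'$ satisfies $\emptyset\ne\Cell(b'',\gamma)\subseteq\Edge(z,\xi,\Delta,y)$.
\end{quote}

\begin{claim}\label{cl:move}
For every $n$ and all large $n'$, $\Move(c,b;\rho_n,\gamma_{n'})$ holds for some positive unit $c$.
\end{claim}
\begin{proof}
Choose $t$ so large that $a^*$ lies in $E_t(a)$ and the triangular bases of $\Lambda_1,\dots,\Lambda_n$ are defined over $E_t$. Let $n'$ be any index with $\Cell(b,\gamma_{n'})\subseteq\Edge_t$. We first replace the conditions on valuations by semialgebraic ones.

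For a positive tuple $u$, let $\Bx(b',u)=\{\theta\in\Theta_0:|u_l\phi_l^{b'}(\theta)|\le1\text{ for all }l\}$. Choose $u$ with $vu=\gamma_{n'}$ and $\theta_*\in\Bx(b,u)$. The set of $\tau>0$ with $\Bx(b,\tau u)\subseteq\Edge_t$ is semialgebraic and upward closed, and it contains all positive units. Its infimum is therefore in $\mm$, so it contains some $\tau\in\mm$. Put $u'=\tau u$. For every $b'$,
\begin{equation}\label{eq:sandwich}
\Bx(b',u)\subseteq\Cell(b',\gamma_{n'})\subseteq\Bx(b',u').
\end{equation}
Let $\lambda_{j,l}\in E_t$ be the coefficient of $p_l$ in the $l$-th element of the triangular basis of $\Lambda_j$. Let $H'$ be the set of $b'$ such that, for all $j\le n$ and all $l$, the coordinates of $\lambda_{j,l}\phi_l^{b'}$ in that basis lie in $[-R,R]$. For a large enough positive unit $R$, we have $b\in H'\subseteq H_n$.

These properties persist if the entries of $u$ are multiplied by factors in $(\frac12,1)$, and $R$ and the entries of $u'$ by factors in $(1,2)$. By Lemma~\ref{lem:free}(c), we may thus assume that $(u,u',R)$ is free over $E(a)$. Then $(a,u,u',R)$ is free over $E\supseteq E_t(\xi_t)$. By \eqref{eq:generic} and Lemma~\ref{lem:free}(a), $\xi_t$ is free over $E'=E_t(a,u,u',R)$.

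The set
\[
Y=\{(\xi,b'):\ b'\in V\cap H',\ \ \Bx(b',u)\ne\emptyset,\ \ \Bx(b',u')\subseteq\Edge(z_t,\xi,\Delta_t,y_t)\}
\]
is semialgebraic over $E'$ and contains $(\xi_t,b)$. Let $Y_0$ be its component through this point. The projection of $Y_0$ to the first factor is semialgebraic over $E'^{\rm rc}$ and contains $\xi_t$. By Lemma~\ref{lem:free}(b), it contains a cube $A$ whose side is a unit.

For $\xi\in A$, take $(\xi,b'')\in Y_0$. A path in $Y_0$ from $(\xi_t,b)$ to this point projects to a path in $V\cap H_n$, so $b''\approx_{\rho_n}b$. By \eqref{eq:sandwich}, $\Cell(b'',\gamma_{n'})$ is nonempty and contained in $\Edge(z_t,\xi,\Delta_t,y_t)$. In particular $A\subseteq(0,1)^m$. Finally, $\|\Delta_t\|_\infty\le w_*\in\mm$.
\end{proof}

\paragraph{Step 5: A Self-Sustaining Family.} An \emph{edge certificate} is a formula in $c$, a field tuple $(a^*,b,u^*)$, and two value tuples $(\rho,\gamma)$ and $(\rho',\gamma')$. With $\rho^*=vu^*$, it states that the entries of $\rho^*$ and of both value tuples are finite, and that:
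\begin{enumerate}[label=(\roman*)]
\item $b\in V$, and $\sim_{\rho^*}$ is an equivalence relation;
\item $\rho\ge\rho^*$, $\gamma'\le\gamma$, and $\rho_{li}\ge\gamma_i-\gamma_l$ for all $i<l$;
\item $\Move(c,b';\rho,\gamma')$ holds for every $b'\approx_{\rho^*}b$.
\end{enumerate}
There is one such formula for each choice of the numbers and degrees of the equations of $V$ and $\Theta_0$.

\emph{Some edge certificate has a chain at a positive rational.} By Lemma~\ref{lem:free}(c), choose an infinitesimal unit $c$ that is free over $E(a,b)$ and smaller than the countably many units given by Claim~\ref{cl:move}. That claim then holds with this $c$ throughout. By Theorem~\ref{thm:pas}, $\Move(c,b';\rho,\gamma)$ depends on $b'$ only through $v$ and $\ac$ of finitely many polynomials $Q(c,a^*,b')$. These polynomials are the same for all $(\rho,\gamma)$. By Claim~\ref{cl:rigid}, there is thus an $n_0$ such that
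\[
\Move(c,b';\rho,\gamma)\iff\Move(c,b;\rho,\gamma)\qquad\text{for all }b'\approx_{\rho_{n_0}}b\text{ and all }\rho,\gamma.
\]
Take $\rho^*=\rho_{n_0}$. By Claim~\ref{cl:move}, if $n_0<n_1<n_2<\cdots$ grows fast enough, the tuples $(\rho_{n_j},\gamma_{n_j})$ form a chain at $c$. Lemma~\ref{lem:spec} gives a chain at a rational $c_0>0$.

\emph{Any chain of an edge certificate at a rational $c_0>0$ gives $\ell_{c_0,c_0/2}(\Theta)=\infty$.} Denote the chain by $(a^*,b,u^*)$ and $(\rho_j,\gamma_j)_{j\ge1}$, and put $b_1=b$. In round $j$ the adversary holds $b_j\approx_{\rho^*}b$ and makes the move provided by $\Move(c_0,b_j;\rho_j,\gamma_{j+1})$. The shift is in $\mm^m$, so its norm is at most $c_0/2$. For any reply, we get $b_{j+1}\approx_{\rho_j}b_j$ such that $\Cell(b_{j+1},\gamma_{j+1})$ is nonempty and satisfies the new edge constraint. By (i) and (ii), $b_{j+1}\approx_{\rho^*}b$ and
\[
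\Cell(b_{j+1},\gamma_{j+1})\subseteq\Cell(b_{j+1},\gamma_j)=\Cell(b_j,\gamma_j).
\]
So this nonempty cell satisfies all constraints so far. The adversary lasts $n$ rounds over $K$ for every $n$, and by transfer it does so over $\R$. This proves Theorem~\ref{thm:edge}.\qed

\subsection{Regret Bounds for the Realizable Setting}

\begin{lemma}\label{lem:depth}
If \eqref{B} holds with the integer $n$, there are constants $C,\kappa>0$ such that $k(\epsilon)\le C\,(L_{(\kappa\epsilon)^n}(\Theta)+n)$ for all $\epsilon\in(0,1]$.
\end{lemma}
\begin{proof}
Let $c=\kappa\epsilon$ for a small constant $\kappa\le1/n$, and let $w=c^n$. Write $L=L_w$ and $\ell=\ell_{c,w}$, and assume $L(\Theta)<\infty$. Let $G=\{0,w/J,2w/J,\dots,w\}^m$ and $\Lambda=8(|G|+1)$. A \emph{state} is a pair $(V,W)$ of nonempty subsets of $\Theta$, where $W$ is cut out by at most $n-\ell(W)$ edge constraints. Its weight is $\Lambda^{L(V)+\ell(W)}\ge1$.

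For a state and any $z$, $y$ and $\Delta\in G$, consider the set of $\xi$ with $\ell(W\cap\Edge(z,\xi,\Delta,y))=\ell(W)$. It contains no cube of side $c$, since such a cube would give $\ell(W)\ge\ell(W)+1$. It belongs to one of finitely many semialgebraic families, which do not depend on $\epsilon$. By Lemma~\ref{lem:grid}, its mass is at most $C_1c$ for a constant $C_1$.

Suppose that $\Lcal_k(\epsilon)\ne\emptyset$. For $j=k,\dots,0$ we maintain a dataset $D\in\Lcal_j(\epsilon)$ and a list of states, such that every $\theta$ consistent with $D$ lies in $V\cap W$ for some listed state. The initial list is $(\Theta,\Theta)$.

For $j\ge1$, choose $z$ with $\mu_z(B_j(D;\epsilon))\ge\epsilon/2$. Let $\Xi$ be the set of $\xi$ such that $\Psi(z,\xi)\in B_j(D;\epsilon)$ and $\xi+[0,w]^m\subseteq(0,1)^m$. For small $\kappa$, we have $\nu(\Xi)\ge\epsilon/4$. Given $\xi\in\Xi$ and a label $y$, add $(\Psi(z,\xi),y)$ to $D$, which gives a member of $\Lcal_{j-1}(\epsilon)$. Replace each state $(V,W)$ by the following successors, omitting those with an empty component:
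\begin{itemize}
\item $(V',W)$, where $V'$ is the $y$-flat part of $V$ at the probe $(z,\xi+[0,w]^m)$;
\item for each $\Delta\in G$, the state $(V,W\cap\Edge(z,\xi,\Delta,y))$ if this lowers $\ell$, and $(V,W)$ otherwise.
\end{itemize}
A parameter with $g(\theta,z,\xi)=y$ is either $y$-flat or in one of these edge sets. So the invariant is preserved.

Draw $\xi$ from $\nu$ conditioned on $\Xi$, and count the successors of one state over both labels. At most one successor of the first kind keeps the weight of the state. The expected number of the second kind that keep it is at most $2|G|\cdot4C_1c/\epsilon$, which is at most $1/4$ for small $\kappa$. There are at most $2+2|G|$ others, and each loses a factor of at least $\Lambda$. So the expected total weight, summed over both labels, is at most $3/2$ times the current one. Some choice of $\xi$ and $y$ therefore multiplies the total weight by at most $3/4$.

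The final dataset is realizable, so the final list is nonempty. Hence $1\le(3/4)^k\Lambda^{L(\Theta)+n}$.
\end{proof}

Under \eqref{A} and \eqref{B} we get $k(\epsilon)=O(\log\frac2\epsilon)$. Theorem~\ref{thm:BK} with $\epsilon=1/T$ gives $\Rads=O(\log T)$.

\subsection{Regret Bounds for the Agnostic Setting}

We check the hypothesis of Lemma~\ref{lem:chaining} when $k=k(\delta)=O(\log\frac2\delta)$. The \emph{level} of a dataset $D$ is the largest $j$ with $D\in\Lcal_j(\delta)$, and is $-1$ if there is none. An expert is given by a list of $r\le k$ times. It keeps a dataset $D$, initially empty, and predicts a label $e_t$ that maximizes the level of $D\cup\{(x_t,e_t)\}$. At the listed times it adds $(x_t,1-e_t)$ to $D$. Under $\pi_\delta$, the length $r$ is uniform in $\{0,\dots,k\}$ and the times are independent and uniform in $[T]$.

Call a round \emph{critical} for an expert if its dataset has level $j\ge0$ and $x_t\in B_{j+1}(D;\delta)$. This has conditional probability less than $\delta$. So the number $N(e)$ of critical rounds of a fixed expert satisfies $\E\exp(N(e))\le\exp(2\delta T)$. In a noncritical round, adding $(x_t,1-e_t)$ to a realizable dataset lowers its level.

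Define $\hat\pi_\delta$ by the following random procedure, where $q=\lceil\delta T/(k+1)\rceil$. Given the times chosen so far, list the later rounds in which the corresponding expert is noncritical and disagrees with $f^\star$. If there are fewer than $q$, stop. Otherwise append one of the first $q$, uniformly at random. The dataset stays consistent with $f^\star$ and its level drops at each update, so at most $k$ times are chosen. An outcome of length $r$ has probability $q^{-r}$, against $T^{-r}/(k+1)$ under $\pi_\delta$. Hence
\[
\KL(\hat\pi_\delta\|\pi_\delta)\le(k+1)\ln\frac{k+1}\delta=O\Big(\log^2\frac2\delta\Big).
\]
The resulting expert disagrees with $f^\star$ in at most $(k+1)q\le\delta T+k+1$ noncritical rounds. By a change of measure and Jensen's inequality,
\[
\E\,\E_{e\sim\hat\pi_\delta}N(e)\le\E\,\KL(\hat\pi_\delta\|\pi_\delta)+\ln\E_{e\sim\pi_\delta}\E\exp(N(e))\le O\Big(\log^2\frac2\delta\Big)+2\delta T.
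\]
As $\delta T\ge1$, Lemma~\ref{lem:chaining} applies and gives $\Rad=O(\sqrt T)$.

\begin{proof}[Proof of Theorem~\ref{thm:ad}]
The upper bounds have just been proved. If \eqref{A} fails, then $\Rads\ge\Robs=\Omega(T)$ by Theorem~\ref{thm:ob}. If \eqref{B} fails, then $\Rads=\Omega(T)$ by Theorem~\ref{thm:edge} and Lemma~\ref{lem:edgelower}. In both cases, the upper bound of Theorem~\ref{thm:BK} forces $k(\epsilon)=\infty$ for small $\epsilon$.
\end{proof}

\section{Proofs for Decidability and Instantiations}\label{app:cons}

\subsection{Deciding Learnability}

Here all coefficients are rational, so formulas need no real constants. The theory of real closed fields with a proper convex subring and an angular component is recursively axiomatized. Theorem~\ref{thm:pas} holds for this theory, and reduces every sentence to sentences about a real closed field and a nontrivial divisible ordered abelian group. The theory is therefore complete and decidable, and the normal form of Theorem~\ref{thm:pas} can be found by search.

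\begin{lemma}\label{lem:chains}
Given a formula $\varphi(c,a,\gamma,\gamma')$ and a rational $c$, one can decide whether $\varphi$ has a chain at $c$ in some model.
\end{lemma}
\begin{proof}
As in Lemma~\ref{lem:spec}, $a$ matters only through a set $I$ of indices and the tuple $\delta=vQ(c,a)$. For each $I$, Theorem~\ref{thm:pas} shows that the possible $\delta$ are described by a computable formula of the value group. Append $\delta$ to each $\gamma_t$, require it to be constant, and distinguish cases according to which coordinates are infinite. Every nontrivial divisible ordered abelian group $\Gamma$ is the value group of a model, namely the Hahn field $\R((t^\Gamma))$. So it remains to decide the following. Given a Boolean combination $\chi(\gamma,\gamma')$ of homogeneous rational linear inequalities in two $d$-tuples, does some $\Gamma$ contain an infinite sequence with $\chi(\gamma_s,\gamma_t)$ for all $s<t$?

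We claim that if so, there is such a sequence of the form
\begin{equation}\label{eq:normal}
\gamma_t=\sum_i\omega_i\,u_i+\sum_j\omega_{j,t}\,e_j ,
\end{equation}
in an ordered real vector space. Here each sum has at most $d$ terms, $u_i,e_j\in\R^d$, and the $\omega$'s are positive and lie in pairwise distinct Archimedean classes. Moreover, the order type of $((\omega_i)_i,(\omega_{j,s})_j,(\omega_{j,t})_j)$ is the same for all $s<t$.

The claim gives a finite test. Transitivity involves only three elements, so such an order type is realizable for all $t\ge1$ exactly when it is realizable for $t\in\{1,2,3\}$. For each of the finitely many realizable types, the sign of a linear form in $(\gamma_1,\gamma_2)$ is that of the coefficient of the largest $\omega$ that occurs in it. So $\chi(\gamma_1,\gamma_2)$ becomes a Boolean combination of rational linear inequalities in $u_i,e_j$, whose satisfiability is decidable.

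To prove the claim, use Ramsey's theorem and compactness to obtain a sequence indexed by $0<1<2<\dots<\infty$ that is indiscernible in an ordered real vector space. This means that the truth of a real linear inequality among its terms depends only on the order of their indices. If the sequence is not constant, there is a signed coordinate $\lambda$ with $\lambda(\gamma_t-\gamma_s)=\|\gamma_t-\gamma_s\|_\infty$ for all $s<t$. There is also one $e\in\R^d$ such that $\gamma_t-\gamma_s$ equals $\lambda(\gamma_t-\gamma_s)e$ up to an infinitely smaller error. The sequence $\gamma_t-\lambda(\gamma_t)e$ is indiscernible and has one more identically zero coordinate. Iterating at most $d$ times, we write $\gamma_t$ as a constant plus $\sum_j\lambda_{j,t}e_j$. Each $\lambda_{j,t}$ increases with $t$, and $\lambda_{j+1,t}-\lambda_{j+1,s}$ is infinitely smaller than $\lambda_{j,t}-\lambda_{j,s}$.

For fixed $j$, the standard part $\kappa$ of the ratio of $\lambda_{j,t}-\lambda_{j,s}$ to $\lambda_{j,t'}-\lambda_{j,s}$ is the same for all $s<t<t'$. Using four indices gives $\kappa^2=\kappa$. If $\kappa=0$, put $\omega_{j,t}=\lambda_{j,t}-\lambda_{j,0}$, whose Archimedean class strictly increases with $t$. If $\kappa=1$, put $\omega_{j,t}=\lambda_{j,\infty}-\lambda_{j,t}$, whose class strictly decreases, and negate $e_j$. The coordinates of the remaining constant span a finite-dimensional ordered real vector space, which has a basis $(\omega_i)$ of positive elements in distinct classes. This gives \eqref{eq:normal} for $1\le t<\infty$.

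The $\omega_i$ are linear in $(\gamma_0,\gamma_\infty)$, so indiscernibility gives the condition on order types. Together with strict monotonicity, it also shows that $\omega_{j,t}$ shares its class with no $\omega_i$ and no $\omega_{j',s}$ with $s\ne t$. Finally, $\omega_{j,t}$ and $\omega_{j',t}$ have distinct classes for $j\ne j'$. This holds by construction if they have the same $\kappa$. Otherwise it holds because one class increases with $t$ and the other decreases.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:decide}]
By Theorem~\ref{thm:ob}, Lemmas~\ref{lem:ladderlower}--\ref{lem:cert} and completeness of the theory, the pair is learnable for oblivious adversaries if and only if, for some $n$, the sentence ``there is a settled ladder of length $n$'' is false. By the same results, it is not learnable if and only if some ladder certificate has a chain at some positive rational. Each of these conditions is a search over decidable statements, the second by Lemma~\ref{lem:chains}. Run the two searches in parallel.

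By Theorems~\ref{thm:ob} and~\ref{thm:ad}, the pair is learnable for adaptive adversaries if and only if it is learnable for oblivious ones and \eqref{B} holds. For each $n$, the statement in \eqref{B} is a sentence about the real field, and so is decidable. By Step 5 of Appendix~\ref{app:edge} and Lemma~\ref{lem:edgelower}, the pair is not learnable if and only if some ladder or edge certificate has a chain at some positive rational. Again, run the two searches in parallel. None of these conditions involves $\nu$.
\end{proof}

\subsection{Intermediate Rates}

\begin{proof}[Proof of Proposition~\ref{prop:exp}]
All thresholds agree at $0$, so critical regions do not contain $0$. If such a region has mass at least $\epsilon/2$ under some $\mu\in\Ucal$, then $p\ge\epsilon/2$, and its Lebesgue measure is at least $\delta=\frac\epsilon2\exp(-(2/\epsilon)^\beta)$. By induction on the levels, $k(\epsilon)$ is at most the depth at tolerance $\delta$ for the uniform distribution alone. That depth is $O(\log\frac1\delta)=O(\epsilon^{-\beta})$ by \cite[Lemma 7]{BK25}. Theorem~\ref{thm:BK} with $\epsilon=T^{-1/(1+\beta)}$ gives the upper bound.

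For the lower bound, let $T$ be large, $p=T^{-1/(1+\beta)}$ and $r=\lfloor p^{-\beta}/2\rfloor$. The gaps in the first $r$ stages of the middle-thirds construction form a binary search tree for thresholds. Each gap has length at least $3^{-r}>\exp(-p^{-\beta})$. Choose a uniformly random branch and a threshold at its end. For each gap along the branch, play an admissible interval inside it with weight $p$ for $\lfloor T/r\rfloor\ge1/p$ rounds. In each such block, an instance falls in the gap with probability at least $1-1/e$, and the label of the first one is a fair coin given the past. So $\Robs=\Omega(r)=\Omega(T^{\beta/(1+\beta)})$.
\end{proof}

\end{document}
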